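\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbX}{\mathbb{X}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\HS}{\mathsf{HS}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Sharp sample sizes for the Fisher rate under covariate shift}
\author{Claude}
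\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a well-specified parametric model, the target risk under covariate shift is eventually of order $1/n$, with a constant given by the mismatch between the source and target Fisher information. Existing finite-sample guarantees apply only after $n$ exceeds a polynomial in the dimension and the inverse information. They do not tell us how many labels are needed, or whether maximum likelihood needs more than other methods.

This paper answers both questions for smooth nonlinear regression with unknown design and noise, given a pilot parameter of fixed accuracy. (i) With three bounded derivatives and source information $J$, the Fisher rate sets in at $n\asymp\Tr(J^{-2})$. (ii) In well-conditioned $d$-dimensional models with $s$ derivatives, the minimax risk on targets of effective dimension $t$ is $t/n+(d/n)^s$. (iii) Every estimator that returns a member of the model without seeing the target, maximum likelihood included, has the larger thresholds $(\Tr J^{-1})^2$ and $d^2/t$, however smooth the model is. Our estimators run in polynomial time, use neither a density ratio nor target data, and reach the asymptotic constant of least squares. None of the thresholds contains a logarithmic factor.
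\end{abstract}

\section{Introduction}

Predictors are often trained on one population and used on another. Under \emph{covariate shift} \cite{shimodaira}, the two populations share a regression function but have different covariate distributions, and only the source population provides labels.

For well-specified parametric models, the large-sample picture is simple. Write $J$ and $J_\bbQ$ for the source and target Fisher information. Ge, Tang, Fan, Ma and Jin \cite{ge} show that maximum likelihood estimation (MLE) on $n$ source observations attains the \emph{Fisher rate} $\Tr(J_\bbQ J^{-1})/n$ up to a logarithm, and that this rate is minimax. Lee and Ma \cite{leema} seek a guarantee of this kind for doubly-robust (DR) regression. They assume three bounded derivatives, and they aim at a bound that needs neither a bounded density ratio nor accurate pilot estimates.

Both analyses require $n$ to exceed a polynomial in the dimension and in norms of the inverse information. This requirement is more than a technicality. The target may concentrate on a few directions in which the variance of the MLE is small and its bias, accumulated over all the other directions, is large. We therefore ask: \emph{from which sample size on is the Fisher rate attainable, and by which estimators?} We give matching upper and lower bounds.

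\begin{enumerate}[label=(\roman*)]
\item \textbf{A dimension-free threshold.} Under the smoothness assumption of \cite{leema}, one estimator attains the Fisher rate for all targets once $n\gtrsim\Tr(J^{-2})$. The lower bound holds for each prescribed spectrum of $J$. Three derivatives are exactly what is needed: two give a larger threshold, and further ones do not help.
\item \textbf{The minimax rate in high dimensions.} Under moment bounds on $s$ derivatives, the minimax target risk is $t/n+(d/n)^s$, where $t\in[1,d]$ is the effective dimension of the target. For infinitely smooth models, $d^{1+\epsilon}$ labels suffice for the Fisher rate.
\item \textbf{A barrier for proper estimators.} Without target data, an estimator that returns a member of the model cannot in general reach these thresholds. Penalizing the likelihood or correcting the bias of the parameter does not remove this barrier.
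\end{enumerate}

The resulting thresholds are as follows. Necessity in the first row refers to the range $n\gg\|J^{-1}\|_\op^2$, as explained in Section \ref{sec:three}.
\begin{center}
\begin{tabular}{lcc}
\hline
 & all estimators & proper, no target data\\
\hline
three bounded derivatives & $\Tr(J^{-2})$ & $(\Tr J^{-1})^2$\\
well-conditioned, $s$ derivatives & $(d^s/t)^{1/(s-1)}$ & $d^2/t$\\
\hline
\end{tabular}
\end{center}

\subsection{Related works}

\paragraph{Covariate shift}
The closest works are \cite{ge,leema}. Our results are consistent with \cite{ge}, and they identify a range of sample sizes in which the MLE is suboptimal by a polynomial factor. The parametric theorem of \cite{leema} needs a correction, which we describe in Remark \ref{rmk:dr}. For nonparametric models, see \cite{mpw} and the recent papers \cite{tilt,zam}.

\paragraph{Bias correction in growing dimension}
The curvature bias of nonlinear least squares was computed by Box \cite{box}. Conditions of the form $n\gg d^2$ for plug-in estimators go back at least to Portnoy \cite{portnoy}, and Sur and Cand\`es \cite{sur} describe the bias of high-dimensional logistic regression. For scalar functionals of $Z$-estimators, Lin et al.\ \cite{lin} show that the jackknife lowers the requirement to about $d^{3/2}$. Komaki \cite{komaki} shows that leaving a curved model improves the second-order term of the predictive risk in fixed dimension.

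The exponent $s/(s-1)$ is known from the estimation of smooth functionals in Gaussian shift models \cite{ink,nemirovski,kz}. We take two ideas from that literature: evaluating a Taylor polynomial at independent estimates, and a lower bound built from bump functions. Its general extensions assume either a Gaussian approximation for a base estimator in a fully specified model \cite{kol22}, or base estimators that already have error $n^{-1/2}$ on linear functionals \cite{kolli}. Here the design and the noise law are unknown, and constructing such a base estimator is the main difficulty. To our knowledge, the spectral threshold in (i), the attainability of the rate in (ii) for nonlinear regression, and the barrier in (iii) are new.

\paragraph{Doubly-robust and higher-order estimation}
DR covariate shift adaptation is due to Kato, Matsui and Inokuchi \cite{kato}. The limits of black-box nuisance estimation are studied in \cite{bkw,gu}. Higher-order corrections and multiple sample splitting appear in \cite{robins,newey,bjw}. Our recursion with independent copies also resembles multilevel Picard iteration \cite{picard}.

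\section{Problem formulation}\label{sec:problem}

Let $\bbP$ and $\bbQ$ be the source and target laws of $(X,Y)\in\bbX\times[-1,1]$. We write $|\cdot|$ for the Euclidean norm, $\mu[g]$ for the integral of $g$, and $\|g\|_\mu$ for its $L^2(\mu)$ norm. The operator norm of a multilinear form is its supremum over unit vectors, and $\|\cdot\|_\HS$ is the Hilbert--Schmidt norm. All derivatives are taken in the parameter.

\begin{assumption}[Well-specified covariate shift]\label{as:model}
We are given a pilot $\theta_0\in\bbR^d$, a radius $r_0\le1/2$, and functions $f_\theta:\bbX\to[-1,1]$ indexed by $\Theta:=\{\theta:|\theta-\theta_0|\le1\}$. For some $\theta^*$ in $B_0:=\{\theta:|\theta-\theta_0|\le r_0\}$,
\[
\bbE_\bbP[Y\mid X=x]=\bbE_\bbQ[Y\mid X=x]=f_{\theta^*}(x)=:f^*(x).
\]
\end{assumption}

The radius $r_0$ will not shrink with the sample size. We do not assume that $\bbQ_X$ has a density with respect to $\bbP_X$.

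\paragraph{Observational data.}
We observe $n$ independent pairs $(X_i,Y_i)\sim\bbP$, with $n$ even, and put $\varepsilon_i:=Y_i-f^*(X_i)$. The pilot is fixed independently of this sample.

\paragraph{Excess risk.}
The excess target risk of a predictor $g$ under squared loss is $\calE_\bbQ(g)=\|g-f^*\|_\bbQ^2$. An estimator is \emph{proper} if it always returns some $f_\theta$ with $\theta\in\Theta$.

\paragraph{Fisher information.}
Let $\phi_*:=\nabla f_{\theta^*}$, and define
\[
J:=\bbP[\phi_*\phi_*^\top],\qquad J_\bbQ:=\bbQ[\phi_*\phi_*^\top],\qquad V:=\bbP[\varepsilon^2\phi_*\phi_*^\top],\qquad \tau_\bbQ:=\Tr(J_\bbQ J^{-1}).
\]
The matrices $J$ and $J_\bbQ$ are half of those in \cite{leema}, and we assume that $J$ is invertible. The classical first-order error of least squares is
\begin{equation}\label{eq:L}
L_n(x):=\phi_*(x)^\top J^{-1}\frac1n\sum_{i=1}^n\phi_*(X_i)\varepsilon_i,\qquad
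\bbE\|L_n\|_\bbQ^2=\frac{\Tr(J_\bbQ J^{-1}VJ^{-1})}{n}\le\frac{\tau_\bbQ}{n}.
\end{equation}
The inequality holds because $\operatorname{Var}(Y\mid X)\le1$. If the noise has constant variance $\sigma^2$, the middle expression equals $\sigma^2\tau_\bbQ/n$.

\paragraph{Goal.}
We look for the sample sizes at which risk of order $(1+\tau_\bbQ)/n$ is attainable, and at which the estimation error can be made equal to $L_n$ up to a smaller term. The added $1$ matters only if $\tau_\bbQ<1$. Without shift, $\tau_\bbQ=d$.

\begin{rmk}[The DR estimator]\label{rmk:dr}
Theorem 5.1 of \cite{leema} states a $1/n$ bound for the DR estimator with arbitrary bounded pilots $\hat\rho$ and $\hat f_0$ for the density ratio and the regression function. This does not hold as stated. Take $f_\theta\equiv\theta\in[-1,1]$, $\bbP=\bbQ$, $Y\equiv0$, $\hat\rho\equiv1/2$ and $\hat f_0\equiv1$. The DR objective is
\[
\tfrac12\{\theta^2-(1-\theta)^2\}+(1-\theta)^2.
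\]
Its unique minimizer is $1/2$, so the excess risk is $1/4$ at every sample size. We use the smoothness assumption of that paper, but none of its results.
\end{rmk}

\section{Decoupled curvature correction}\label{sec:method}

Expand the model around a preliminary estimate $\tilde\theta$, and write
\[
\delta:=\theta^*-\tilde\theta,\qquad \tilde f:=f_{\tilde\theta},\qquad \phi:=\nabla f_{\tilde\theta},\qquad H:=\nabla^2f_{\tilde\theta},\qquad \phi_0:=\nabla f_{\theta_0}.
\]
Suppose that $u=\delta+\xi$, where $\xi$ is centered with covariance $J^{-1}/n$. The plug-in value $H[u,u]$ contains $H[\xi,\xi]$, whose mean can be as large as $\Tr(J^{-1})/n$. With two independent estimates, $H[u_1,u_2]$ contains $H[\xi_1,\xi_2]$ instead. This term is centered and has size at most $\{\Tr(J^{-2})\}^{1/2}/n$ when $\|H\|_\op\le1$.

Unbiased estimates $u_1,u_2$ are not available, because the source regression is itself curved. We therefore use the decoupled polynomial inside the fitting procedure as well as for prediction.

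Both estimators below use one half of the sample to build an offset $\bar f$ and the other half for a linear correction. They then exchange the halves and average the two predictors. We write $\Pi_B$ for Euclidean projection onto $B$.

\paragraph{Estimator I.}
Split the first half into blocks $0,1,2,3$ of size $m=\lfloor n/8\rfloor$, and call the second half block $4$. Let $\bbP_a$ be the empirical measure of block $a$. For a feature map $\psi$, let $\calL_a^\psi g:=(\bbP_a[\psi\psi^\top])^{-1}\bbP_a[\psi g]$ be the least-squares coefficient of $g$.
\begin{enumerate}
\item Starting from $\theta_0$, iterate $\theta\leftarrow\Pi_{B_0}\{\theta+\calL_0^{\phi_0}(Y-f_\theta)\}$. Call the limit $\tilde\theta$.
\item Starting from $N=0$, iterate to convergence
\begin{equation}\label{eq:fixed}
u_a\leftarrow\calL_a^\phi(Y-\tilde f-N)\quad(a=1,2,3),\qquad N\leftarrow\tfrac12H[u_1,u_2].
\end{equation}
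\item Put $\bar f:=\tilde f+\frac12\phi^\top(u_1+u_2)+\frac12H[u_1,u_2]$ and $\psi:=\phi+Hu_3$. Return $\bar f+\psi^\top\calL_4^\psi(Y-\bar f)$.
\end{enumerate}
If an inverse or a limit does not exist, return $0$. The average over the two orders of the halves is $\hat f_{\rm I}$.

\paragraph{Estimator II.}
This estimator takes an integer $s\ge2$ and the constant $b$ of Assumption \ref{as:high}. Put $D_k:=\nabla^kf_{\tilde\theta}/k!$ and
\[
\calT(u_1,\dots,u_{s-1}):=\tilde f+\sum_{k=1}^{s-1}D_k[u_1,\dots,u_k].
\]
Steps 1--3 use disjoint blocks of a common size $m$ from the first half. Their number depends only on $s$, so we can take $m\asymp n$.
\begin{enumerate}
\item On each of $2s+1$ blocks, start from $\theta_0$ and make the updates
\[
\theta\leftarrow\Pi_{B_0}\Big\{\theta+\frac{2b}{i+1}\phi_0(X_i)\big(Y_i-f_\theta(X_i)\big)\Big\},\qquad i=1,\dots,m.
\]
Let $\tilde\theta$ be the output with the smallest distance to its $s$-th nearest other output.
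\item On each of $s$ further blocks, compute the empirical Gram matrix $\hat G_j$ of $\phi$. Put $A_j:=\hat G_j^{-1}$ if $\hat G_j\succeq I/(4b)$, and $A_j:=0$ otherwise.
\item Let $U_0:=0$. To generate a copy of $U_j$, generate copies $U^{(1)},\dots,U^{(s-1)}$ of $U_{j-1}$ from disjoint data. Then use a new block with empirical measure $\hat\bbP$ to compute
\begin{equation}\label{eq:rec}
U_j:=U^{(1)}+A_j\hat\bbP\big[\phi\{Y-\calT(U^{(1)},\dots,U^{(s-1)})\}\big].
\end{equation}
Let $\bar f$ be the value of $\calT$ at $s-1$ copies of $U_{s-1}$. All copies share $\tilde\theta$ and the matrices $A_j$.
\item With $\bbP'$ the empirical measure of the second half, return $\bar f+\phi^\top A_s\bbP'[\phi(Y-\bar f)]$.
\end{enumerate}
The average over the two orders of the halves is $\hat f_{\rm II}$.

\section{Learning bounds with three bounded derivatives}\label{sec:three}

In this section, $c$ and $C$ denote positive universal constants. Put
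\[
\lambda:=\lambda_{\min}(J),\qquad S_1:=\Tr(J^{-1}),\qquad S_2:=\Tr(J^{-2}).
\]

\subsection{Assumptions}

\begin{assumption}\label{as:three}
For all $x\in\bbX$, $\theta\in\Theta$ and $k\in\{1,2,3\}$, we have $\|\nabla^kf_\theta(x)\|_\op\le1$. Moreover, $r_0\le\sqrt\lambda/100$.
\end{assumption}

The derivative bounds are those of \cite[Assumption 5]{leema} after rescaling the parameter. The condition on $r_0$ takes the place of their assumption that the empirical risk has a unique local minimum. Its order cannot be relaxed. Indeed, let $d=1$, with $f_\theta=\theta^2/2$ on the source and $f_\theta=\theta$ on the target. The parameters $\pm\sqrt\lambda$ both have $J=\lambda$, and no source sample distinguishes them.

The first derivative bound gives $\Tr J\le1$. Applying H\"older's inequality to the eigenvalues, in the form $\lambda_j^{-1}=(\lambda_j^{-2})^{2/3}\lambda_j^{1/3}$, yields the last of the inequalities
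\begin{equation}\label{eq:holder}
1\le\lambda^{-2}\le S_2\le S_1^2,\qquad S_1^3\le S_2^2.
\end{equation}
This explains the role of the third derivative. The squared cubic Taylor remainder has order $(S_1/n)^3$, which is at most $S_2/n^2$ whenever $n\ge S_2$.

\subsection{The sharp threshold}

\begin{thm}[Upper bound]\label{thm:I}
Let Assumptions \ref{as:model} and \ref{as:three} hold, and let $n\ge CS_2$. There is an event $\calA$, determined by the source sample and of probability at least $1-C\exp(-cn/S_2)$, such that for every target $\bbQ$,
\begin{equation}\label{eq:I}
\bbE\Big[\|\hat f_{\rm I}-f^*-L_n\|_\bbQ^2\one_\calA\Big]\le C(1+\tau_\bbQ)\frac{S_2}{n^2}.
\end{equation}
In particular,
\begin{equation}\label{eq:Irisk}
\bbE\big[\calE_\bbQ(\hat f_{\rm I})\one_\calA\big]\le\frac{\Tr(J_\bbQ J^{-1}VJ^{-1})}{n}+C\sqrt{\frac{S_2}{n}}\cdot\frac{1+\tau_\bbQ}{n}.
\end{equation}
On $\calA$, both iterations in Estimator I contract by a factor of at most $1/2$.
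\end{thm}

\begin{thm}[Lower bound for every spectrum]\label{thm:Ilow}
Let $\lambda_1,\dots,\lambda_d>0$ have sum at most $1$. There are a model, at most quadratic in $\theta$, and marginals $\bbP_X,\bbQ_X$ with the following properties. For every $\theta^*\in B_0$, Assumptions \ref{as:model} and \ref{as:three} hold, $J=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, and $\tau_\bbQ\le1$. For every $n$ and every estimator $\hat f$, even one that knows both marginals,
\[
\sup_{\theta^*\in B_0}\Pr\Big\{\calE_\bbQ(\hat f)\ge c\min\Big(\frac{S_2}{n^2},\lambda^2\Big)\Big\}\ge\frac14.
\]
\end{thm}

The proofs are in Appendices \ref{app:I} and \ref{app:low}.

\paragraph{Interpretations and implications.}
The condition $n\gg\lambda^{-2}$ says that the standard error $(\lambda n)^{-1/2}$ in the weakest direction is small compared with the pilot radius. Under this condition, the lower bound is much larger than $1/n$ whenever $n\ll S_2$. Conversely, $n\gtrsim S_2$ gives the Fisher rate, and $n\gg S_2$ gives the asymptotic constant of least squares for all targets with $\tau_\bbQ\gtrsim1$. The threshold does not depend on the target.

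The hard model is quadratic, so additional smoothness cannot lower the threshold. With only two bounded derivatives and $J=\lambda I$, Lemma \ref{lem:bump} gives the larger lower bound $c\min(S_1^2/n^2,\lambda^2)$ for all estimators.

\section{Learning bounds for high-dimensional smooth models}\label{sec:high}

In many models the gradient has length about $\sqrt d$, while each directional derivative has bounded moments. We now treat this scaling. Here $c$ and $C$ depend only on $s$ and $b$.

\begin{assumption}\label{as:high}
Let $s\ge2$ and $t\in\{1,\dots,d\}$ be integers, and let $b\ge1$. The model is $s$ times continuously differentiable, $J\succeq I/b$, and $r_0\le1/(8b^3)$. For all $\theta\in\Theta$, $1\le k\le s$ and unit vectors $w_1,\dots,w_k$,
\begin{gather*}
\|\nabla^kf_\theta[w_1,\dots,w_k]\|_{L^4(\bbP)}\le b,\qquad \|\nabla^kf_\theta[w_1,\dots,w_k]\|_\bbQ\le b,\\
\bbQ\big[|\nabla^kf_\theta[\,\cdot\,,w_2,\dots,w_k]|^2\big]\le b^2t.
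\end{gather*}
\end{assumption}

We call $t$ the \emph{effective dimension} of the target. The last condition is automatic for $t=d$, and it implies $\tau_\bbQ\le b^3t$.

\begin{thm}[Upper bound]\label{thm:II}
Under Assumptions \ref{as:model} and \ref{as:high}, if $n\ge Cd$, then
\[
\bbE\|\hat f_{\rm II}-f^*-L_n\|_\bbQ^2\le C\Big\{\frac dn\cdot\frac tn+\Big(\frac dn\Big)^s\Big\}.
\]
In particular, $\bbE\,\calE_\bbQ(\hat f_{\rm II})\le C\{t/n+(d/n)^s\}$. The estimator depends on neither $\bbQ$ nor $t$.
\end{thm}

\begin{thm}[Matching lower bound]\label{thm:IIlow}
Fix $s\ge2$, and let $b$ be large enough in terms of $s$. For all $1\le t\le d\le n$, there are a model and marginals $\bbP_X,\bbQ_X$ that satisfy Assumptions \ref{as:model} and \ref{as:high} for every $\theta^*\in B_0$, and such that every estimator, even one that knows both marginals, obeys
\[
\sup_{\theta^*\in B_0}\Pr\Big\{\calE_\bbQ(\hat f)\ge c\Big(\frac tn+\Big(\frac dn\Big)^s\Big)\Big\}\ge\frac18.
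\]
\end{thm}

The proofs are in Appendices \ref{app:II} and \ref{app:low}. Thus the rate $t/n$ is attainable over this class exactly when $n^{s-1}\gtrsim d^s/t$. For $t=1$, the threshold is $d^{3/2}$ with three derivatives, and each further derivative lowers the exponent.

\paragraph{An illustration with neural networks.}
Consider $f_\theta(x)=K^{-1}\sum_{l=1}^K\tanh\langle\theta_l,x\rangle$ on $\bbR^p$, so that $d=Kp$. Suppose that $\langle v,X\rangle$ has bounded sub-Gaussian norm under both laws, uniformly over unit vectors $v$. Suppose also that $\lambda_{\min}(J)$ is bounded below and that $\bbE_\bbQ|X|^4\le t^2$. Every derivative of $\tanh$ is bounded, so H\"older's inequality verifies the moment conditions for every $s$. Given $\epsilon>0$, take $s>1+1/\epsilon$. From a pilot of sufficiently small constant error and $n\ge d^{1+\epsilon}$ labels, Theorem \ref{thm:II} gives
\[
\bbE\,\calE_\bbQ(\hat f_{\rm II})=\frac{\Tr(J_\bbQ J^{-1}VJ^{-1})+o(t)}{n}\qquad\text{as }n\to\infty.
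\]
The target may be supported on a subspace to which the source assigns no mass.

\section{Learning bounds for proper estimators}\label{sec:proper}

The estimators of Section \ref{sec:method} leave the model. The next theorem shows that, without information about the target, they have to.

\begin{thm}\label{thm:proper}
Consider proper estimators that may use the source sample, the marginal $\bbP_X$, and $n_\bbQ\ge0$ unlabeled target covariates.
\begin{enumerate}[label=(\roman*)]
\item For every spectrum in Theorem \ref{thm:Ilow}, there are a model and a source marginal with that information matrix, satisfying Assumptions \ref{as:model} and \ref{as:three}, for which the following holds. For every proper estimator, there are $\theta^*$ and $\bbQ$ with $\tau_\bbQ=0$ such that, with probability at least $1/8$,
\[
\calE_\bbQ(\hat f)\ge\frac{c}{1+n_\bbQ}\min\Big(\frac{S_1^2}{n^2},\lambda^2\Big).
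\]
\item Let $s$ and $b$ be as in Theorem \ref{thm:IIlow}, and let $n\ge d$. The same conclusion holds for a model satisfying Assumptions \ref{as:model} and \ref{as:high} with $t=1$, with lower bound $c(d/n)^2/(1+n_\bbQ)$.
\item Under the hypotheses of Theorems \ref{thm:I} and \ref{thm:II}, respectively, there are proper estimators using no target data with
\[
\bbE[\calE_\bbQ(\hat f)\one_\calA]\le C(1+\tau_\bbQ)\Big(\frac1n+\frac{S_1^2}{n^2}\Big)
\qquad\text{and}\qquad
\bbE\,\calE_\bbQ(\hat f)\le C\Big(\frac tn+\frac{d^2}{n^2}\Big).
\]
\end{enumerate}
\end{thm}

The proof is in Appendix \ref{app:proper}. Parts (i) and (ii) apply to least squares, the MLE, and the plug-in predictor of any penalized or bias-corrected parameter estimate. If $J=\lambda I$, the threshold $S_1^2$ is $d$ times $S_2$. In Section \ref{sec:high} with $t=1$ and $n\asymp d^{s/(s-1)}$, the worst-case risk of these methods exceeds the minimax risk by a factor of order at least $d^{(s-2)/(s-1)}$.

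\begin{rmk}[A role for unlabeled target data]
If $\bbQ_X$ is known, projecting a predictor onto the model in $L^2(\bbQ_X)$ multiplies its excess risk by at most $4$, by the triangle inequality. This projection is the DR estimator with $\hat\rho=0$, our predictor as $\hat f_0$, and unlimited target data. Target covariates are thus unnecessary for the optimal thresholds, but they are needed to reach those thresholds with a proper predictor.
\end{rmk}

\section{Discussion}

The Fisher mismatch describes the target risk from a sample size that is determined by the source information and the smoothness of the model. With three bounded derivatives, this size is the squared Frobenius norm of $J^{-1}$. For proper estimators without target data, it is the squared nuclear norm. In the usual high-dimensional scaling, the corresponding gap is between nearly linear and quadratic dependence on $d$.

Our results concern squared loss and a correctly specified conditional mean. They do not count the cost of finding the pilot, which depends on the global geometry of the model. We have not determined the full minimax rate for $n\ll S_2$, or the optimal dependence on $n_\bbQ$ in Theorem \ref{thm:proper}. The constants in Theorem \ref{thm:II} grow with $s$, so the theorem does not decide whether $n\gg d$ suffices for analytic models.

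\appendix

\section{Preliminary facts}

\begin{lemma}[{\cite[Theorem 3.5]{pinelis}}]\label{lem:hoeff}
Let $Z_i$ be independent centered vectors in a separable Hilbert space, with $\|Z_i\|\le a_i$ and $\sum_ia_i^2\le v^2$. Then $\Pr\{\|\sum_iZ_i\|\ge u\}\le2\exp(-u^2/(2v^2))$ for all $u>0$. Consequently, $(\bbE\|\sum_iZ_i\|^p)^{1/p}\le C_pv$ for all $p\ge1$.
\end{lemma}

We say that such a sum has \emph{scale} $v$.

\begin{lemma}[{\cite[Theorem 1.1]{oliveira}}]\label{lem:oliv}
Let $Z_1,\dots,Z_m$ be i.i.d.\ in $\bbR^d$ with $G=\bbE Z_1Z_1^\top$ and $\bbE(v^\top Z_1)^4\le h^2(v^\top Gv)^2$ for all $v$. There are $c,C>0$ depending only on $h$ such that, if $m\ge Cd$, then $m^{-1}\sum_iZ_iZ_i^\top\succeq G/2$ with probability at least $1-2e^{-cm}$.
\end{lemma}

\begin{lemma}\label{lem:multi}
Let $M$ be a symmetric $k$-linear map from $\bbR^d$ to a separable Hilbert space, with $\|M[\,\cdot\,,w_2,\dots,w_k]\|_\HS^2\le q$ for all unit vectors $w_i$. Let $U^{(1)},\dots,U^{(k)}$ be i.i.d.\ with mean $\mu$ and covariance at most $\sigma^2I$. Then $M[U^{(1)},\dots,U^{(k)}]$ has mean $M[\mu,\dots,\mu]$, and its mean squared distance from this value is at most $kq\sigma^2(\bbE|U^{(1)}|^2)^{k-1}$.
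\end{lemma}

\begin{proof}
The mean follows from independence. Given all arguments except the $i$-th, the variance is at most $\sigma^2q\prod_{l\ne i}|U^{(l)}|^2$. Apply the Efron--Stein inequality in each coordinate of an orthonormal basis, and sum.
\end{proof}

\section{Proof of Theorem \ref{thm:I}}\label{app:I}

We analyze one order of the halves. Write $\hat f$ for its output and $L$ for the analogue of \eqref{eq:L} on block $4$. Put $\gamma:=\sqrt{S_2/m}\le1$ and $|v|_J:=|J^{1/2}v|$. We use \eqref{eq:holder} throughout, together with
\begin{equation}\label{eq:basic}
|v|\le\lambda^{-1/2}|v|_J,\qquad \|J^{-1/2}H(x)J^{-1/2}\|_\HS^2\le\|H(x)J^{-1}\|_\HS^2\le S_2.
\end{equation}

\paragraph{Conditioning on the design.}
For $0\le a\le4$, let $\kappa_a:=\|J^{-1/2}\bbP_a[\phi_*\phi_*^\top]J^{-1/2}-I\|_\HS$. The matrices being averaged have centered norm at most $2/\lambda$. By Lemma \ref{lem:hoeff}, $\bbE\kappa_a^2\le C\gamma^2$, and the event $\calA_0:=\{\max_a\kappa_a\le1/2\}$ has probability at least $1-Ce^{-c/\gamma^2}$.

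Condition on covariates in $\calA_0$. The noise variables are then independent and centered, bounded by $2$, and of variance at most $1$. For $\theta\in B_0$ we have $|\nabla f_\theta-\phi_*|\le\sqrt\lambda/50$. Hence the features $\chi=\nabla f_\theta$ satisfy
\begin{equation}\label{eq:gram}
\|\chi^\top v\|_{\bbP_a}\ge(2^{-1/2}-1/50)|v|_J\ge|v|_J/2\qquad\text{for all }v.
\end{equation}
Since least squares is an orthogonal projection, it follows that
\begin{equation}\label{eq:ls}
|\calL_a^\chi g|_J\le2\|g\|_{\bbP_a}.
\end{equation}
Let $M$ be a linear map into a Hilbert space, and suppose that $M$ and $\chi$ do not depend on the noise in block $a$. The squared norms of the coefficients of the $\varepsilon_i$ in $M\calL_a^\chi\varepsilon$ sum to at most $\|M(\bbP_a[\chi\chi^\top])^{-1/2}\|_\HS^2/m$. Therefore, conditionally on $M$ and $\chi$,
\begin{equation}\label{eq:scale}
M\calL_a^\chi\varepsilon\quad\text{has scale}\quad4\|MJ^{-1/2}\|_\HS/\sqrt m.
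\end{equation}

Write $Z\prec v$ if the conditional $L^p$ norm of $Z$ is at most $C_pv$ for every $p\ge2$. This relation is preserved by sums and products. By Minkowski's inequality, if $Z(x)\prec v$ uniformly in $x$, then $\|Z\|_{\bbP_a}\prec v$.

\paragraph{Step 1: refining the pilot.}
For $\theta,\theta'\in B_0$, we have $|f_\theta-f_{\theta'}-\phi_0^\top(\theta-\theta')|\le r_0|\theta-\theta'|$. By \eqref{eq:basic} and \eqref{eq:ls}, the map $\theta\mapsto\theta+\calL_0^{\phi_0}(Y-f_\theta)$ is Lipschitz on $B_0$ with constant $2r_0/\sqrt\lambda\le1/2$. It sends $\theta^*$ to $\theta^*+\calL_0^{\phi_0}\varepsilon$. Thus the projected iteration converges, and
\[
|\delta|\le2|\calL_0^{\phi_0}\varepsilon|\prec\sqrt{S_1/m},\qquad |\delta|\le\sqrt\lambda/50.
\]
Define $N^*$ and $R$ by
\[
N^*:=f^*-\tilde f-\phi^\top\delta=\tfrac12H[\delta,\delta]+R.
\]
Taylor's theorem gives $|N^*|\le|\delta|^2/2\le\lambda/100$ and $|R|\le|\delta|^3/6\le\lambda/1000$. Since $S_1^3\le S_2^2$, it also gives
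\begin{equation}\label{eq:R}
R(x)\prec(S_1/m)^{3/2}\le\gamma^2/\sqrt m.
\end{equation}

\paragraph{Step 2: the decoupled fixed point.}
For $a=1,2,3$, put $\xi_a:=\calL_a^\phi\varepsilon$ and $z_a(x):=|J^{-1/2}H(x)\xi_a|$. The $\xi_a$ are independent given block $0$. Apply \eqref{eq:scale}, using \eqref{eq:basic} and $|J^{-1/2}H(x)\delta|\le1/50$. For $a\ne a'$, this gives
\begin{equation}\label{eq:xi}
z_a(x)\prec\gamma,\qquad H(x)[\delta,\xi_a]\prec\frac1{\sqrt m},\qquad H(x)[\xi_a,\xi_{a'}]\prec\frac\gamma{\sqrt m}.
\end{equation}
For the last bound, condition also on $\xi_a$, so that the scale is $4z_a(x)/\sqrt m$.

The update \eqref{eq:fixed} is $N\mapsto\Phi(N):=\frac12H[u_1(N),u_2(N)]$, where
\[
u_a(N)=\delta+\xi_a+w_a(N),\qquad w_a(N):=\calL_a^\phi(N^*-N).
\]
Equip functions on the sample points with $\|g\|_*:=\max_{1\le a\le4}\|g\|_{\bbP_a}$, and let $W:=\|\Phi(N^*)-N^*\|_*$. We have
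\begin{equation}\label{eq:W}
\Phi(N^*)-N^*=\tfrac12H[\delta,\xi_1]+\tfrac12H[\delta+\xi_1,\xi_2]-R,
\end{equation}
so $W\prec m^{-1/2}$. Define
\[
\calA_1:=\Big\{\max_{a\le3}\|z_a\|_*\le1/10,\ \ W\le\lambda/200\Big\}.
\]
Each $\|z_a\|_{\bbP_{a'}}$ is the norm of a Hilbert-space sum of scale $4\gamma$. In each $L^2(\bbP_{a'})$, the first term of \eqref{eq:W} has scale $C/\sqrt m$. So does the second, conditionally on blocks $0$ and $1$, whenever $\|z_1\|_*\le1/10$. Since $|R|\le\lambda/1000$ and $m\lambda^2\ge\gamma^{-2}$, Lemma \ref{lem:hoeff} shows that $\calA_1$ fails with probability at most $Ce^{-c/\gamma^2}$.

Work on $\calA_1$, and consider the ball $\|N-N^*\|_*\le\lambda/100$, which contains $0$. In this ball, \eqref{eq:ls} gives $|\delta+w_a(N)|\le\sqrt\lambda/25$. Hence
\[
|H(x)[v,u_a(N)]|\le|v|_J\{1/25+z_a(x)\}\qquad\text{for all }v.
\]
Changing one argument of $H$ at a time, and using \eqref{eq:ls} again, we obtain
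\[
\|\Phi(N)-\Phi(N')\|_*\le2(1/25+1/10)\|N-N'\|_*\le\tfrac12\|N-N'\|_*.
\]
As $W\le\lambda/200$, the map $\Phi$ sends the ball into itself. The iteration therefore converges to a point within $2W$ of $N^*$, and at this limit $|w_a|_J\le4W$.

\paragraph{Step 3: reduction to a linear model.}
From now on, all errors are multiplied by $\one_{\calA_1}$. Let $\zeta_a:=u_a-\delta=\xi_a+w_a$. For $a\ne a'$,
\[
|H(x)[\zeta_a,\zeta_{a'}]|\le|H(x)[\xi_a,\xi_{a'}]|+4W\{z_a(x)+z_{a'}(x)\}+16W^2/\lambda\prec\gamma/\sqrt m.
\]
Expanding the definitions of $\bar f$ and $\psi$ gives
\begin{equation}\label{eq:lin}
\bar f-f^*=\tfrac12\psi^\top(\zeta_1+\zeta_2)+e,\qquad
e:=\tfrac12H[\zeta_1,\zeta_2]-\tfrac12H[\zeta_3,\zeta_1+\zeta_2]-R.
\end{equation}
Together with \eqref{eq:R}, this shows that $e(x)\prec\gamma/\sqrt m$.

Next, $|\phi_*-\phi-H\delta|\le|\delta|^2/2$. Therefore
\[
\eta(x):=|J^{-1/2}(\psi-\phi_*)(x)|\le z_3(x)+\frac{4W}\lambda+\frac{|\delta|^2}{2\sqrt\lambda}\prec\gamma,
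\]
where we used $S_1/\sqrt\lambda\le S_2^{11/12}\le S_2$. The same inequality gives $\|\eta\|_{\bbP_4}\le1/8$ on $\calA_1$. Consequently $K:=\bbP_4[\psi\psi^\top]$ satisfies
\begin{equation}\label{eq:K}
K\succeq J/4,\qquad\|J^{-1/2}KJ^{-1/2}-I\|_\op\le\kappa_4+C\|\eta\|_{\bbP_4}.
\end{equation}

\paragraph{Step 4: the final regression.}
Fix $x$. Put $v:=J^{-1}\phi_*(x)$, $\ell(x):=|v|_J^2$ and $\omega:=\psi^\top K^{-1}\psi(x)$. Least squares removes the linear term in \eqref{eq:lin}, so
\begin{equation}\label{eq:final}
(\hat f-f^*-L)(x)=e(x)-\bbP_4[\omega e]+\bbP_4[(\omega-\phi_*^\top v)\varepsilon].
\end{equation}
By \eqref{eq:K}, $\|\omega\|_{\bbP_4}\le2\{\sqrt{\ell(x)}+\eta(x)\}$. The first two terms of \eqref{eq:final} thus have second moment at most $C\{1+\ell(x)\}\gamma^2/m$.

For the third term, note that
\[
\omega-\psi^\top v=\psi^\top K^{-1}\{(\psi-\phi_*)(x)+(J-K)v\}.
\]
Using \eqref{eq:K} and $|(\psi-\phi_*)^\top v|\le\eta\sqrt{\ell(x)}$, we get
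\[
\|\omega-\phi_*^\top v\|_{\bbP_4}\le2\eta(x)+C\sqrt{\ell(x)}\,(\kappa_4+\|\eta\|_{\bbP_4}).
\]
The noise in block $4$ is conditionally independent of $\omega$ and $\calA_1$. The third term therefore has second moment at most $C\{1+\ell(x)\}(\gamma^2+\kappa_4^2)/n$.

Average over the design and integrate over $x\sim\bbQ_X$, using $\bbQ[\ell]=\tau_\bbQ$. This proves \eqref{eq:I} for one order of the halves on $\calA_0\cap\calA_1$. Let $\calA$ be the intersection of these events for the two orders. The two linear terms average to $L_n$, which proves \eqref{eq:I}. Finally, \eqref{eq:Irisk} follows from \eqref{eq:L} and the Cauchy--Schwarz inequality. \qed

\section{Proof of Theorem \ref{thm:II}}\label{app:II}

Again it suffices to treat one order of the halves, with output $\hat f$ and with $L$ computed on the second half. For $\theta,\theta'\in B_0$, Assumption \ref{as:high} gives
\begin{equation}\label{eq:stable}
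\|\bbP[\nabla f_\theta\nabla f_{\theta'}^\top]-J\|_\op\le b^2(|\theta-\theta^*|+|\theta'-\theta^*|)\le1/(2b).
\end{equation}

\paragraph{Step 1: refining the pilot.}
Integrating \eqref{eq:stable} along a segment shows that
\[
(\theta-\theta^*)^\top\bbP[\phi_0(f_\theta-f^*)]\ge|\theta-\theta^*|^2/(2b)\qquad(\theta\in B_0).
\]
Also, $\bbP[|\phi_0|^2(Y-f_\theta)^2]\le4b^2d$. The mean squared error $a_i$ after $i$ updates thus satisfies
\[
a_i\le\Big(1-\frac2{i+1}\Big)a_{i-1}+\frac{16b^4d}{(i+1)^2}.
\]
Induction gives $a_i\le16b^4d/(i+1)$ for $i\ge1$.

We now use the usual majority argument. Suppose that $s+1$ of the $2s+1$ outputs lie within distance $u$ of $\theta^*$. Then the ball of radius $2u$ around $\tilde\theta$ contains at least $s+1$ outputs. It contains one of the former outputs, so $|\delta|\le3u$. By independence and Markov's inequality,
\[
\Pr\{|\delta|>3u\}\le C\{d/(mu^2)\}^{s+1}.
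\]
Define $r^2:=|\delta|^2+d/m\le2$. Integrating the tail bound yields
\begin{equation}\label{eq:r}
\bbE r^{2k}\le C(d/n)^k\qquad(1\le k\le s).
\end{equation}
Condition on $\tilde\theta$ from now on. The remainder $R:=f^*-\calT(\delta,\dots,\delta)$ has norm at most $b|\delta|^s$ in both $L^4(\bbP)$ and $L^2(\bbQ)$. We also have $|\bbP[\phi h]|\le b\|h\|_\bbP$ for every $h$.

\paragraph{Step 2: the matrices $A_j$.}
Let $G:=\bbP[\phi\phi^\top]$. Then $I/(2b)\preceq G\preceq b^2I$ and $\|A_j\|_\op\le4b$. By Lemma \ref{lem:oliv}, $A_j=\hat G_j^{-1}$ except with probability $2e^{-cm}$. On this event, $I-A_jG=A_j(\hat G_j-G)$. For fixed $v$,
\[
\bbE|(\hat G_j-G)v|^2\le\bbP[|\phi|^2(\phi^\top v)^2]/m\le b^4d|v|^2/m.
\]
Since $G^{-1}-A_j=(I-A_jG)G^{-1}$ and $I-GA_j=G(G^{-1}-A_j)$, it follows that
\begin{equation}\label{eq:A}
\bbE|(I-A_jG)v|^2+\bbE|(I-GA_j)v|^2+\bbE|(A_j-G^{-1})v|^2\le C\frac dm|v|^2.
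\end{equation}

\paragraph{Step 3: mean and covariance of the recursion.}
Let $\calG$ be generated by $\tilde\theta,A_1,\dots,A_s$, and let $\mu_j:=\bbE[U_j\mid\calG]$. Given $\calG$, the copies in \eqref{eq:rec} are i.i.d.\ and independent of the new block. Multilinearity therefore gives the exact recursion
\[
\mu_j=\mu_{j-1}+A_j\bbP\big[\phi\{f^*-\calT(\mu_{j-1},\dots,\mu_{j-1})\}\big].
\]
Writing $D_k[v^k]$ for $D_k[v,\dots,v]$, we can restate it as
\[
\mu_j-\delta=(I-A_jG)(\mu_{j-1}-\delta)+A_j\bbP\Big[\phi\Big\{R+\sum_{k=2}^{s-1}\big(D_k[\delta^k]-D_k[\mu_{j-1}^k]\big)\Big\}\Big].
\]
Because $|\delta|\le1$ and there are fewer than $s$ steps, induction gives $|\mu_j|\le C|\delta|$. The last term then has norm at most $C|\delta||\mu_{j-1}-\delta|+C|\delta|^s$. The vector $\mu_{j-1}$ is independent of $A_j$, so \eqref{eq:A} gives
\[
\bbE|\mu_j-\delta|^2\le Cr^2\,\bbE|\mu_{j-1}-\delta|^2+Cr^{2s}.
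\]
Starting from $\mu_0=0$, we conclude that
\begin{equation}\label{eq:bias}
\bbE|\mu_j-\delta|^2\le Cr^{2(j+1)}\qquad(0\le j\le s-1).
\end{equation}

We next prove by induction that
\begin{equation}\label{eq:cov}
\operatorname{Cov}(U_j\mid\calG)\preceq\frac CmI,\qquad\text{and hence}\qquad\bbE[|U_j|^2\mid\calG]\le Cr^2.
\end{equation}
This is trivial for $j=0$. Fix a unit vector $v$, and put $h:=\phi^\top A_jv$, so that $\|h\|_{L^4(\bbP)}\le C$. Given $\calG$ and the copies, the variance of $v^\top U_j$ is at most
\[
\frac1m\|h\|_{L^4(\bbP)}^2\|Y-\calT(U^{(1)},\dots,U^{(s-1)})\|_{L^4(\bbP)}^2\le\frac Cm\Big(1+\sum_{k=1}^{s-1}\prod_{i\le k}|U^{(i)}|^2\Big).
\]
Its mean over the copies is at most $C/m$. Up to a constant, the corresponding conditional mean of $v^\top U_j$ is
\[
v^\top U^{(1)}-\sum_{k=1}^{s-1}\bbP[hD_k][U^{(1)},\dots,U^{(k)}].
\]
Each real-valued form $\bbP[hD_k]$ has operator norm at most $C$. By Lemma \ref{lem:multi}, this expression also has variance at most $C/m$. The law of total variance proves \eqref{eq:cov}.

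\paragraph{Step 4: the final correction.}
Put $A:=A_s$ and $g:=\bar f-f^*$, and define the linear operator $Sh:=h-\phi^\top A\,\bbP[\phi h]$. Then
\[
\hat f-f^*-L=\underbrace{Sg}_{\rm(T1)}-\underbrace{\phi^\top A(\bbP'-\bbP)[\phi g]}_{\rm(T2)}+\underbrace{\phi^\top A\,\bbP'[\phi\varepsilon]-L}_{\rm(T3)}.
\]

\emph{The term (T1).} We have $\|Sh\|_\bbQ\le\|h\|_\bbQ+C\|h\|_\bbP$ and
\[
\bbE[g\mid\calG]=\sum_{k=1}^{s-1}\big(D_k[\mu_{s-1}^k]-D_k[\delta^k]\big)-R.
\]
By \eqref{eq:bias}, the conditional mean of (T1) has expected squared $L^2(\bbQ)$ norm at most $Cr^{2s}$.

For the fluctuation, apply Lemma \ref{lem:multi} and \eqref{eq:cov} to each $L^2(\bbQ)$-valued map $SD_k$. For $k=1$, this map is $w\mapsto\phi^\top(I-AG)w$. Its squared Hilbert--Schmidt norm is $\bbQ[|(I-GA)\phi|^2]$, whose expectation is at most $Ctd/m$ by \eqref{eq:A}.

For $k\ge2$, fix unit vectors in all slots but one. The map $D_k$ then has squared Hilbert--Schmidt norm at most $b^2t$. The part subtracted by $S$ has the form $w\mapsto\phi^\top Mw$ with $\|M\|_\op\le C$, so its squared Hilbert--Schmidt norm is at most $C\,\bbQ[|\phi|^2]\le Ct$. The variance contributed by $SD_k$ is thus at most $Ctr^{2(k-1)}/m$. Altogether,
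\[
\bbE\|{\rm(T1)}\|_\bbQ^2\le C(r^{2s}+tr^2/n).
\]

\emph{The term (T2).} By \eqref{eq:cov} and the independence of the copies, $\bbE\|g\|_{L^4(\bbP)}^2\le Cr^2$. Given the first half, the value of (T2) at $x$ is centered. Its variance is at most
\[
\frac2n\bbP\big[(\phi(x)^\top A\phi)^2g^2\big]\le\frac Cn|\phi(x)|^2\|g\|_{L^4(\bbP)}^2.
\]
Hence $\bbE\|{\rm(T2)}\|_\bbQ^2\le Ctr^2/n$.

\emph{The term (T3).} Its value at $x$ is $\bbP'[h_x\varepsilon]$, where
\[
h_x=(\phi-\phi_*)(x)^\top A\phi+\phi_*(x)^\top(A-J^{-1})\phi+\phi_*(x)^\top J^{-1}(\phi-\phi_*).
\]
Assumption \ref{as:high} with $k=2$ gives $\bbQ[|\phi-\phi_*|^2]\le b^2t|\delta|^2$ and $\|(\phi-\phi_*)^\top v\|_\bbP\le b|\delta||v|$. By \eqref{eq:stable}, $\|G^{-1}-J^{-1}\|_\op\le C|\delta|$. Together with \eqref{eq:A}, these bounds yield $\bbE\int\|h_x\|_\bbP^2\,d\bbQ_X(x)\le Ctr^2$. Thus $\bbE\|{\rm(T3)}\|_\bbQ^2\le Ctr^2/n$.

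Add the three bounds and average over $\tilde\theta$ using \eqref{eq:r}. The risk bound then follows from \eqref{eq:L} and $\tau_\bbQ\le b^3t$. \qed

\section{Proofs of Theorems \ref{thm:Ilow} and \ref{thm:IIlow}}\label{app:low}

We use the standard testing inequalities of Le Cam, Fano and Assouad; see \cite[Chapter 2]{tsybakov}. Let $\theta_0=0$ and $Y\in\{\pm1\}$. The covariate space consists of $\{-1,0,1\}^d$ and some additional points, and $\bbP_X$ is uniform on $\{\pm1\}^d$. On $\{-1,0,1\}^d$ we use one of two models:
\[
\text{(a)}\quad f_\theta(x)=\sum_j\sqrt{\lambda_j}\,x_j\theta_j,\ \ r_0=\frac{\sqrt\lambda}{100};
\qquad
\text{(b)}\quad f_\theta(x)=\tfrac12\sin\langle x,\theta\rangle,\ \ r_0=\frac1{8b^3}.
\]
Model (a) satisfies Assumption \ref{as:three} with $J=\operatorname{diag}(\lambda_j)$. In model (b), the H\"older and Khintchine inequalities bound the directional derivatives of order $k$ in $L^4(\bbP)$ by $(4k)^{k/2}$. The inequality $\cos^2u\ge1-u^2$ gives $J\succeq\frac14(1-3r_0^2)I$. Hence the source conditions of Assumption \ref{as:high} hold for large $b$.

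For model (b), set $\lambda_j:=1$ in the formulas below. In both models $|f_\theta|\le1/2$ for $\theta\in B_0$. The source laws therefore satisfy
\begin{equation}\label{eq:kl}
\mathrm{KL}(\bbP_\theta^{\otimes n}\,\|\,\bbP_{\theta'}^{\otimes n})\le\frac{4n}3\sum_j\lambda_j(\theta_j-\theta_j')^2\qquad(\theta,\theta'\in B_0).
\end{equation}

\subsection{Proof of Theorem \ref{thm:Ilow}}

This is a version of Ingster's mixture argument \cite{ingster}. Add to model (a) a point $x_*$ with $f_\theta(x_*)=|\theta|^2/2$, and let $\bbQ_X$ be the point mass there. Then $\tau_\bbQ\le r_0^2/\lambda\le1$. Put $h:=\min(\sqrt{S_2}/n,r_0^2)$. Draw the coordinates $\theta_j=\pm a_j$ with independent uniform signs, where $a_j^2:=h/(\lambda_j^2S_2)$. Every such parameter has $|\theta|^2=h$.

The likelihood ratio of one observation relative to $\theta=0$ is $1+Yf_\theta(X)$. For independent draws $\theta$ and $\theta'$, the $\chi^2$ divergence of the mixture from the null thus obeys
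\[
1+\chi^2=\bbE\Big(1+\sum_j\lambda_j\theta_j\theta_j'\Big)^n\le\prod_j\cosh(n\lambda_ja_j^2)\le\exp\Big(\frac{n^2h^2}{2S_2}\Big)\le e^{1/2}.
\]
The total variation distance is therefore at most $1/2$. The target value is $0$ under the null and $h/2$ under the mixture. So every estimator has error at least $h/4$, with probability at least $1/4$, at one of these parameters. \qed

\subsection{Proof of Theorem \ref{thm:IIlow}}

The next lemma adapts the bump construction of \cite{nemirovski,kz}.

\begin{lemma}\label{lem:bump}
In either model, suppose that all $\lambda_j$ equal $\lambda$, and put $r^2:=\min\{d/(2\lambda n),r_0^2\}$. There is a function $g:\bbR^d\to[-1,1]$, with derivatives of orders $1,\dots,s$ bounded by $1$, such that every estimator of $g(\theta^*)$ has error at least $c_sr^s$ with probability at least $1/8$ at some $\theta^*\in B_0$.
\end{lemma}

\begin{proof}
Take a maximal $r/16$-separated subset of the ball of radius $r$. It has at least $16^d$ points. Let $\theta$ be uniform on this set. By \eqref{eq:kl}, its mutual information with the data is at most $2d/3\le d\log2$. Let $\theta'$ be a draw from the posterior, conditionally independent of $\theta$. Fano's inequality gives $\Pr\{\theta'\ne\theta\}\ge1/2$.

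Averaging over random signs, we find an assignment $\omega$ of signs to the points with $\Pr\{\omega(\theta)\ne\omega(\theta')\}\ge1/4$. An estimator of the sign has the same error probability for $\theta$ as for $\theta'$. This probability is therefore at least $1/8$.

Fix a smooth function $\beta:\bbR\to[0,1]$ with $\beta(0)=1$ and support in $(-1,1)$, and set
\[
g(u):=c_sr^s\sum_v\omega(v)\,\beta\big(|32(u-v)/r|^2\big),
\]
where $v$ runs over the separated set. The bumps have disjoint supports, and the derivatives of $u\mapsto\beta(|u|^2)$ have operator norms bounded independently of $d$. A small $c_s$ thus gives the required bounds. Finally, $g(\theta)=c_sr^s\omega(\theta)$.
\end{proof}

Add to model (b) a point $x_*$ with $f_\theta(x_*)=g(\theta)$, and let $\bbQ_X$ be the point mass there. This target satisfies Assumption \ref{as:high} for every $t\ge1$, and the lemma gives the lower bound $c(d/n)^s$.

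For the other term, let $\bbQ_X$ be uniform on $\{\pm1\}^t\times\{0\}^{d-t}$. It satisfies Assumption \ref{as:high} by Khintchine's inequality. For $\theta,\theta'\in B_0$ supported on the first $t$ coordinates, the same inequality and $|1-\cos u|\le u^2/2$ give
\[
\|f_\theta-f_{\theta'}\|_\bbQ\ge\tfrac12(1-C_0r_0^2)|\theta-\theta'|\ge\tfrac14|\theta-\theta'|,
\]
where $C_0$ is universal and $b$ is large. Use the packing and Fano bound above in these $t$ coordinates, with $r^2=\min\{t/(2n),r_0^2\}$. Every estimator then has excess risk at least $ct/n$ with probability at least $1/2$ at some parameter. Choose the construction with the larger bound. \qed

\section{Proof of Theorem \ref{thm:proper}}\label{app:proper}

\paragraph{Parts (i) and (ii).}
Use model (a) for (i) and model (b) for (ii). Add a point $x_\varnothing$ with $f_\theta(x_\varnothing)=0$. For each $v\in B_0$, add a point $x_v$ with $f_\theta(x_v)=|\theta-v|^2/4$. These additions respect the derivative bounds.

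Given $\theta^*$, let $\bbQ_X$ put mass $q:=1/\{2(1+n_\bbQ)\}$ on $x_{\theta^*}$ and the rest on $x_\varnothing$. Then $\tau_\bbQ=0$, the target conditions of Assumption \ref{as:high} hold with $t=1$, and
\begin{equation}\label{eq:quartic}
\calE_\bbQ(f_\theta)=q\,|\theta-\theta^*|^4/16.
\end{equation}
With probability at least $1/2$, independently of the source sample, all target covariates equal $x_\varnothing$. Let $\hat\theta$ be the parameter returned in that case. It depends on $\theta^*$ only through the source sample.

Put $T:=\sum_j\lambda_j^{-1}$, which is $S_1$ in (i) and $d$ in (ii). Let $h:=\min\{T/(50n),r_0^2\}$, and draw $\theta_j^*=\pm a_j$ with uniform signs, where $a_j^2:=h/(\lambda_jT)$. By \eqref{eq:kl} and Pinsker's inequality, neighboring sign vectors give laws within total variation distance $1/4$. Let $Z$ be the sum of $a_j^2$ over the coordinates in which $\hat\theta_j\theta_j^*\le0$. Assouad's argument gives $\bbE Z\ge3h/8$. Since $Z\le h$, we have $\Pr\{Z\ge h/8\}\ge1/4$, and this holds for some fixed $\theta^*$. As $|\hat\theta-\theta^*|^2\ge Z$, equation \eqref{eq:quartic} gives excess risk at least $qh^2/1024$ with probability at least $1/8$.

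\paragraph{Part (iii).}
Return $f_{\check\theta}$ with $\check\theta:=\Pi_\Theta(\tilde\theta+u)$, where $u=\calL_1^\phi(Y-\tilde f)$ in the first setting and $u=U_1$ in the second. Put $\zeta:=u-\delta$. If $|\zeta|\le1/2$, the projection is inactive and Taylor's theorem applies. Otherwise, use the boundedness of the model and of its first derivative. In both cases,
\[
\|f_{\check\theta}-f^*\|_\bbQ\le\|\phi_*^\top\zeta\|_\bbQ+C|\zeta|^2.
\]
In the first setting, $\zeta=\xi_1+\calL_1^\phi N^*$. On $\calA_0$, the second term has $J$-norm at most $|\delta|^2$ and Euclidean norm at most $|\delta|$. By \eqref{eq:scale},
\[
|\zeta|\prec\sqrt{S_1/n},\qquad \|\phi_*^\top\zeta\|_\bbQ\prec\sqrt{\tau_\bbQ}\,(n^{-1/2}+S_1/n).
\]
This proves the first bound.

In the second setting, condition on $\tilde\theta$. Equations \eqref{eq:bias} and \eqref{eq:cov} with $j=1$ give $\bbE\|\phi_*^\top\zeta\|_\bbQ^2\le C(t/n+r^4)$. Moreover, $U_1=A_1\hat\bbP[\phi(Y-\tilde f)]$ and $\bbP[|\phi|^4]\le b^4d^2$. Expanding the fourth moment of this average gives $\bbE|\zeta|^4\le Cr^4$. Now apply \eqref{eq:r}. \qed

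\begin{thebibliography}{99}
\bibitem{bkw} S. Balakrishnan, E. H. Kennedy and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.
\bibitem{bjw} S. Bonhomme, K. Jochmans and M. Weidner. A Neyman-orthogonalization approach to the incidental parameter problem. Preprint, 2024.
\bibitem{box} M. J. Box. Bias in nonlinear estimation. \emph{J. Roy. Statist. Soc. B}, 33, 1971.
\bibitem{picard} W. E, M. Hutzenthaler, A. Jentzen and T. Kruse. Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. \emph{Partial Differ. Equ. Appl.}, 2, 2021.
\bibitem{ge} J. Ge, S. Tang, J. Fan, C. Ma and C. Jin. Maximum likelihood estimation is all you need for well-specified covariate shift. \emph{ICLR}, 2024.
\bibitem{gu} Y. Gu, Q. Yin, T. Cai and J. Fan. Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368, 2026.
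\bibitem{ink} I. A. Ibragimov, A. S. Nemirovskii and R. Z. Khas'minskii. Some problems on nonparametric estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 31, 1987.
\bibitem{ingster} Yu. I. Ingster and I. A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{kato} M. Kato, K. Matsui and R. Inokuchi. Double debiased covariate shift adaptation robust to density-ratio estimation. arXiv:2310.16638, 2023.
\bibitem{kol22} V. Koltchinskii. Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. \emph{Ann. Statist.}, 50, 2022.
\bibitem{kolli} V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. Preprint, 2023.
\bibitem{kz} V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 57, 2021.
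\bibitem{komaki} F. Komaki. On asymptotic properties of predictive distributions. \emph{Biometrika}, 83, 1996.
\bibitem{leema} J. Lee and C. Ma. Learning bounds for doubly-robust covariate shift adaptation. arXiv:2511.11003, November 2025.
\bibitem{lin} L. Lin, F. Su, W. Mou, P. Ding and M. J. Wainwright. When is it worthwhile to jackknife? Breaking the quadratic barrier for $Z$-estimators. arXiv:2411.02909, 2024.
\bibitem{mpw} C. Ma, R. Pathak and M. J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. \emph{Ann. Statist.}, 51, 2023.
\bibitem{nemirovski} A. Nemirovski. Topics in non-parametric statistics. \emph{Lecture Notes in Math.} 1738, Springer, 2000.
\bibitem{newey} W. K. Newey and J. M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.
\bibitem{oliveira} R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields}, 166, 2016.
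\bibitem{pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.}, 22, 1994.
\bibitem{portnoy} S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.}, 16, 1988.
\bibitem{robins} J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2, 2008.
\bibitem{shimodaira} H. Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. \emph{J. Statist. Plann. Inference}, 90, 2000.
\bibitem{sur} P. Sur and E. J. Cand\`es. A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proc. Natl. Acad. Sci.}, 116, 2019.
\bibitem{tsybakov} A. B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
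\bibitem{tilt} K. Yamamoto and M. J. Wainwright. TILT: Target-induced loss tilting under covariate shift. arXiv:2605.14280, 2026.
\bibitem{zam} P. Zamolodtchikov. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897, 2026.
\end{thebibliography}

\end{document}
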